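# Sharp Limits on the Accumulation of Measurement Noise in Data-Driven Reachability Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much conservatism bounded measurement noise forces on guaranteed reachable sets of an unknown nonlinear system. The system has $n$ states, $m$ inputs and Lipschitz constant $L>1$. Its state can be reset exactly and is measured with worst-case error $\bar v$. Conservatism is measured on the interval hull of the $N$-step reachable set.

Suppose first that there is no process noise. Let $\ell$ divide $N$, and let the number of samples grow faster than $\bar v^{-n-\ell m}$ but slower than $\bar v^{-n-(\ell+1)m}$ as $\bar v\to0$. The least worst-case conservatism is then asymptotic to $2\bar v(L^N-1)/(L^\ell-1)$ for preplanned experiments and to $2\bar vN/\ell$ for adaptive ones. Next, fix an integer $q\ge1$, a sufficiently small $\bar v>0$, and a tolerance strictly between $2q\bar v$ and $2(q+1)\bar v$. The adaptive sample complexity is then $L^{(1+o(1))mN^2/(2q)}$ as $N\to\infty$, whereas $L^{O(N)}$ exact measurements suffice. We also give small-noise bounds that include process noise.

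## 1. Introduction

Robust predictive control needs sets that contain every future state of the plant. When no model is available, such sets can be computed from noisy data and a Lipschitz bound [2, 3]. Their conservatism determines how much of the constraint set the controller can use.

Farjadnia et al. [1] build a predictive controller on this idea, assuming only that the process and measurement noise are bounded. Their reachability recursion adds the measurement-noise set before and after every prediction step. For a scalar model with slope $L$, these additions alone contribute $(L+1)\bar v(1+L+\dots+L^{N-1})$ to the radius of the $N$-step set. This looks avoidable. Sensor noise does not act on the plant, and a recorded trajectory is accurate to $\bar v$ however long it is.

Existing results do not decide the matter. Set-membership identification gives optimal bounds for one-step maps [3], and [5] studies certification from isolated one-step transitions. Liu et al. [4] prove a sample lower bound that is exponential in the horizon, but for independent endpoints of an autonomous flow, and adaptive sampling is outside its scope. For linear FIR systems, identification to within a constant multiple of the noise level is known to need exponentially many samples [6, 7].

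The closest result comes from reinforcement learning. Du, Yang and Wang [8] show that, with an $\varepsilon$-misspecified value function, suboptimality of order $N\varepsilon/\ell$ requires $e^{\Omega(\ell)}$ samples. Our lower bounds share their idea of hiding many small gains behind unknown inputs, a device related to Moore's combination lock [10]. Their instances are exponentially large trees explored from the root. Ours are smooth time-invariant systems in any fixed dimension, including one, and they withstand arbitrary resets. A gap between planned and adaptive experiments is known for bandits [9].

This paper makes three contributions, all for fully measured states, exact resets and $L>1$.

1. Theorems 1 and 2 determine the small-noise conservatism of preplanned experiments, including its constant. The factor $1+L+\dots+L^{N-1}$ is unavoidable with $o(\bar v^{-n-2m})$ samples, however long the trajectories are. Adaptive experiments reduce the contribution of measurement noise from exponential to linear in $N$.
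2. Without process noise, Theorem 3 shows that a small fixed measurement error raises the logarithm of the sample complexity, at small tolerances, from $O(N)$ to order $N^2$. It also gives the leading constant.
3. Without process noise, Theorem 4 extends the separation to the prediction of individual input sequences.

Section 2 states the problem. Section 3 contains the algorithms and lower bounds, Section 4 evaluates them in an example, and Section 5 concludes.

## 2. Preliminaries and Problem Statement

### 2.1 Notations

Throughout, $\|\cdot\|$ is the infinity norm, $x^{(i)}$ is the $i$-th entry of $x$, and $e_i$ is the $i$-th unit vector. Scalar functions act on vectors entrywise, and smooth means $C^\infty$. We write $S_k=\sum_{i=0}^{k-1}L^i$, so that $S_{j+k}=L^jS_k+S_j$.

### 2.2 Set Representations

The state and input domains are $\mathcal X=[-1,1]^n$ and $\mathcal U=[-1,1]^m$, with $n,m\ge1$. The *interval hull* of a compact set $\mathcal R$ is determined by the numbers $\max_{x\in\mathcal R}c^\top x$ for $c\in\mathcal C=\{\pm e_1,\dots,\pm e_n\}$. The constraints in [1] are checked on this hull.

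The *grid of radius $\delta$* in $[-1,1]^d$ consists of the centers of $\lceil1/\delta\rceil^d$ equal subcubes. Its covering radius is at most $\delta$.

### 2.3 Problem Statement

Consider
$$x(k+1)=f(x(k),u(k))+w(k),\qquad y(k)=x(k)+v(k),\tag{1}$$
where $f$ is unknown and the noises are arbitrary subject to $\|w(k)\|\le\bar w$ and $\|v(k)\|\le\bar v$. For a nonempty compact $\mathcal X_0\subseteq\mathcal X$, let
$$V^f(c,\mathcal X_0)=\max\{c^\top x(N): x(0)\in\mathcal X_0,\ u(k)\in\mathcal U,\ \|w(k)\|\le\bar w\}.$$
These numbers describe the interval hull of the state reachable set. Adding $\bar v$ gives that of the output reachable set.

An *experiment* starts (1) at a chosen state, applies finitely many inputs, and records all outputs. Each applied input counts as one *sample*.

**Definition 1 (Method).** A method is a deterministic procedure that performs experiments and then returns numbers $\hat V(c,\mathcal X_0)$ for all $c\in\mathcal C$ and all $\mathcal X_0$. It is *preplanned* if all initial states and input sequences are fixed in advance. An *adaptive* method may base each choice on all earlier outputs.

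**Definition 2 (Excess).** A method is *sound* if $\hat V\ge V^f$ for every admissible $f$ and every noise realization in the data. Its *excess* is the supremum of $\hat V-V^f$ over $f$, the noise, $c$ and $\mathcal X_0$.

Let $E_{\rm pre}(T)$ and $E_{\rm ad}(T)$ be the infimal excess of sound preplanned and adaptive methods with at most $T$ samples. These are the quantities we study.

### 2.4 Main Assumptions

A function $f$ is *admissible* if it satisfies the following two assumptions.

**Assumption 1.** $\|f(x,u)\|\le1-\bar w$ on $\mathcal X\times\mathcal U$. Hence the state stays in $\mathcal X$.

**Assumption 2.** The function $f$ is of class $C^2$ and, for known $L>1$ and $M>0$,
$$\|f(x,u)-f(x',u')\|\le L\|x-x'\|+M\|u-u'\|.$$

**Remark 1.** Admissible systems satisfy the assumptions of [1] with output matrix $I_n$ and coordinatewise Euclidean Lipschitz constants $\sqrt{L^2+M^2}$. Our asymptotic lower bounds do not depend on $M$. They therefore hold for the class of [1] with common constant $L_f>1$, with $L_f$ in place of $L$. The adaptive lower bounds also cover closed-loop data. Our upper bounds use exact resets, which [1] does not assume.

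## 3. Limits of Data-Driven Reachability Analysis

### 3.1 Learning Phase

Fix a tolerance $\tau>0$ and times $0=t_0<\dots<t_q=N$. Put
$$\ell_j=t_{j+1}-t_j,\qquad A=\sum_{j=1}^qL^{N-t_j}.$$
Let $\mathcal G\subset\mathcal X$ be the grid of radius $\tau L^{-N}$, and let $[y]$ be the entrywise nearest grid point to $y\in\mathbb R^n$. Then $\|[y]-x\|\le\|y-x\|+\tau L^{-N}$ for $x\in\mathcal X$.

Inputs at time $k$ are rounded to the grid $\mathcal U_k\subset\mathcal U$ of radius $\tau L^{k+1-N}/(NM)$. The rounded input sequences of block $j$ form the set $\mathcal A_j=\mathcal U_{t_j}\times\dots\times\mathcal U_{t_{j+1}-1}$.

**Lemma 1.** Consider two trajectories of (1) between times $s$ and $t$, where $0\le s\le t\le N$. If the inputs of one are the rounded inputs of the other, then
$$\|x(t)-x'(t)\|\le L^{t-s}\|x(s)-x'(s)\|+2\bar wS_{t-s}+\tau L^{t-N}.$$
The second term can be dropped if the process noises agree, and the third if the inputs agree.

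*Proof.* Iterate Assumption 2. Rounding at time $k$ contributes at most $L^{t-1-k}M\cdot\tau L^{k+1-N}/(NM)=\tau L^{t-N}/N$. ∎

The first algorithm chains recorded multi-step transitions.

> **Algorithm 1 (Preplanned reachability).**
> 1. For each $j<q$, $x\in\mathcal G$ and $a\in\mathcal A_j$, apply $a$ from $x$. Set $\mu_j(x,a)=[y]$, where $y$ is the last output.
> 2. Set $\hat{\mathcal R}_0=\{[x]:x\in\mathcal X_0\}$ and $\hat{\mathcal R}_{j+1}=\mu_j(\hat{\mathcal R}_j\times\mathcal A_j)$.
> 3. Return $\max_{x\in\hat{\mathcal R}_q}c^\top x+\bar vA+2\bar wS_N+(2q+1)\tau$.

The second algorithm stores good input sequences and replays them on the plant, so it never propagates a measured state. Its backward search follows the idea of policy search by dynamic programming [11]. Put $\rho=\bar v+2\bar wS_N+2\tau$ and
$$\epsilon_q=0,\qquad\epsilon_j=\epsilon_{j+1}+2\bar v+2\bar wS_{N-t_j}+3\tau.$$

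> **Algorithm 2 (Adaptive reachability).** For each $c\in\mathcal C$:
> 1. For $x\in\mathcal G$, let $\pi_q(x)$ be the empty sequence and $J_q(x)=c^\top x+\bar v$.
> 2. For $j=q-1,\dots,0$ and each $x\in\mathcal G$:
>    - For each $a\in\mathcal A_j$, apply $a$ from $x$ and list the points $x'\in\mathcal G$ within $\rho$ of the last output.
>    - For each such pair $(a,x')$, apply $a$ followed by $\pi_{j+1}(x')$ from $x$. Score this experiment by $c^\top y$, where $y$ is its last output.
>    - Let $J_j(x)$ be the best score and $\pi_j(x)$ a sequence that attained it.
> 3. Return $\max_{x\in\mathcal X_0}J_0([x])-\bar v+\epsilon_0+\tau$.

Let $\Gamma=|\mathcal G|\max_j|\mathcal A_j|$, and let $K$ be the largest number of points of $\mathcal G$ in a ball of radius $\rho$.

**Theorem 1.** Under Assumptions 1 and 2, both algorithms are sound. Algorithm 1 uses at most $N\Gamma$ samples and has excess at most
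$$2\bar vA+2\bar wS_N+(3q+2)\tau.$$
Algorithm 2 uses at most $2nqN(K+1)\Gamma$ samples and has excess at most
$$2q\bar v+2\bar w\sum_{j=0}^{q-1}S_{N-t_j}+(3q+2)\tau.$$

*Proof.* The sample bounds follow by counting the loops.

*Algorithm 1.* Take a trajectory from $\mathcal X_0$, with rounded input blocks $a_j$. Define the chain $\hat x_0=[x(0)]$, $\hat x_{j+1}=\mu_j(\hat x_j,a_j)$, and let $d_j=\|x(t_j)-\hat x_j\|$. Then $d_0\le\tau L^{-N}$, and Lemma 1 gives
$$d_{j+1}\le L^{\ell_j}d_j+2\bar wS_{\ell_j}+\tau L^{t_{j+1}-N}+\bar v+\tau L^{-N}.\tag{2}$$
Hence $d_q\le\bar vA+2\bar wS_N+(2q+1)\tau$, which proves soundness.

Conversely, every point of $\hat{\mathcal R}_q$ ends a chain starting at $[x_0]$ for some $x_0\in\mathcal X_0$. Drive (1) from $x_0$ with the inputs of that chain and the process noise of the recorded experiments. The second and third terms of (2) disappear, so $d_q\le\bar vA+(q+1)\tau$. Adding the two bounds on $d_q$ bounds the excess.

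*Algorithm 2.* Let $V_j(x)$ be the largest value of $c^\top x(N)$ given $x(t_j)=x$. This function is $L^{N-t_j}$-Lipschitz. We claim that, on $\mathcal G$,
$$J_j(x)-\bar v\le V_j(x)\le J_j(x)-\bar v+\epsilon_j.\tag{3}$$
The number $J_j(x)$ is within $\bar v$ of the true final value of a run of $\pi_j(x)$ from $x$. This gives the left inequality.

The right inequality holds for $j=q$. For $j<q$, take a trajectory attaining $V_j(x)$. Let $a$ be its rounded first block, let $x^\star$ be its state at $t_{j+1}$, and put $x'=[x^\star]$. Every run of $a$ from $x$ ends within $2\bar wS_{\ell_j}+2\tau L^{t_{j+1}-N}$ of $x'$. Thus the pair $(a,x')$ is tried. Comparing the rest of that experiment with the run that produced $J_{j+1}(x')$ gives, by Lemma 1,
$$J_j(x)\ge J_{j+1}(x')-2\bar v-2\bar wS_{N-t_j}-2\tau.$$
Also $V_j(x)=V_{j+1}(x^\star)\le V_{j+1}(x')+\tau$. Backward induction proves (3).

Finally, $|V_0(x)-V_0([x])|\le\tau$. The returned value is therefore sound and has excess at most $\epsilon_0+2\tau$. ∎

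### 3.2 Lower Bounds for Small Noise

Both constructions below make two plants indistinguishable under a constant sensor bias.

**Lemma 2.** Let $f^0=F^0-\bar we_1$ and $f^1=F^1+\bar we_1$ be admissible. Run a sound method on $f^0$ with $w\equiv\bar we_1$ and $v\equiv\bar ve_1$. Suppose that in every resulting experiment the noise-free trajectories of $F^0$ and $F^1$ satisfy
$$x^1(k)-x^0(k)\in[0,2\bar v]\,e_1\quad\text{for all }k.\tag{4}$$
Then the excess is at least $V^{f^1}(e_1,\mathcal X_0)-V^{f^0}(e_1,\mathcal X_0)$ for every $\mathcal X_0$.

*Proof.* The plant $f^1$ produces the same outputs with $w\equiv-\bar we_1$ and $v=\bar ve_1-(x^1-x^0)$. By (4), this noise is allowed. The method thus makes the same choices and returns the same value in both cases. That value is at least $V^{f^1}$. ∎

Put $\theta=(1-1/L)/4$. On $\mathbb R^n$ or $\mathbb R^m$, let $\chi$ be a smooth $[0,1]$-valued function that equals $1$ for $\|\xi\|\le\theta/2$ and is supported in $\{\|\xi\|<\theta\}$.

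**Theorem 2.** Let Assumptions 1 and 2 hold. Fix integers $1\le\ell\le N$ and a number $\omega\ge0$. Put $q=\lceil N/\ell\rceil$ and $t_j=\min\{j\ell,N\}$. Let $\bar v\to0$ with $\bar w=\omega\bar v$ and
$$T\bar v^{\,n+\ell m}\to\infty,\qquad T\bar v^{\,n+(\ell+1)m}\to0.\tag{5}$$
Then
$$\frac{E_{\rm pre}(T)}{2\bar v}\to\sum_{j=1}^qL^{N-t_j}+\omega S_N,$$
$$\frac N\ell+\omega S_N-o(1)\le\frac{E_{\rm ad}(T)}{2\bar v}\le\Big\lceil\frac N\ell\Big\rceil+\omega\sum_{j=0}^{q-1}S_{N-t_j}+o(1).$$
The lower bounds need only the second condition in (5). In particular, if $\bar w=0$ and $\ell$ divides $N$, then
$$E_{\rm pre}(T)\sim2\bar v\,\frac{L^N-1}{L^\ell-1},\qquad E_{\rm ad}(T)\sim2\bar v\,\frac N\ell.$$

*Proof.* For the upper bounds, apply Theorem 1 with $\tau=\gamma\bar v$ and fixed $\gamma>0$. Then $K=O(1)$ and $\Gamma=O(\bar v^{-n-\ell m})$, so both algorithms eventually fit the budget. Now let $\gamma\to0$.

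For the lower bounds, we build plants that move through a row of small boxes and react to one secret input in each box. Fix $\lambda\in(1,L)$.

*Step 1: local dynamics.* Define $\alpha$ and $b_0,\dots,b_{N-1}$ as follows.

- Preplanned case: $\alpha(\beta)=\beta$, $b_{t_j}=2\lambda^{1-\ell_j}$ for $j<q$, and all other $b_k$ are zero.
- Adaptive case: $\alpha(\beta)=1$ and $b_k=(2/\ell)\lambda^{k+1-N}$.

Put
$$s^\star=\sum_{k=0}^{N-1}\lambda^{N-1-k}(b_k+2\omega).$$
In each case $s^\star/2$ tends to the claimed lower bound as $\lambda\uparrow L$. It therefore suffices to prove excess at least $\bar vs^\star$ for small $\bar v$.

Let $\psi$ be smooth, bounded, nondecreasing and $\lambda$-Lipschitz, with $\psi(s)=\lambda s$ on $[0,s^\star]$. For $i\in\{0,1\}$ and $\beta\in[0,1]$, set
$$\phi_k^i(s,\beta)=\alpha(\beta)\psi(s)+i\beta b_k\quad(k<N),\qquad\phi_N^i=0.$$

*Step 2: the plants.* Let $h=R\bar v$, where $R$ is a large constant. For $z\in\mathbb Z^n$, define

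- the box $C_z=\{x:\|x-hz\|\le\theta h\}$,
- the stage $k(z)=z^{(1)}\bmod(N+1)$,
- the offset $s_z(x)=(x^{(1)}-hz^{(1)})/\bar v$.

A *lane* is a sequence $z_k=z_0+ke_1$, $0\le k\le N$, with $k(z_0)=0$ and $\|hz_0\|\le1/4$. Different lanes have disjoint boxes. For small $\bar v$ there are at least $c_0\bar v^{-n}$ lanes, with $c_0>0$ independent of $\bar v$.

Choose a lane and *keys* $u_0^\star,\dots,u_{N-1}^\star\in\mathcal U$. Put $\beta_{z_k}(u)=\chi((u-u_k^\star)/h)$ for $k<N$, and $\beta_z=0$ for all other $z$.

Let $Q$ be smooth and $L$-Lipschitz, with $Q(t)=j$ whenever $j\in\mathbb Z$ and $|t-j|\le\theta$. It exists because $1-2\theta>1/L$. Let $\sigma$ be smooth and $1$-Lipschitz, with $|\sigma|\le3/4$ and $\sigma(t)=t$ for $|t|\le1/2$. Define
$$F^i(x,u)=\sigma\Big(hQ(x/h)+he_1+\bar ve_1\sum_z\chi(x/h-z)\,\phi^i_{k(z)}\big(s_z(x),\beta_z(u)\big)\Big).$$

Outside the boxes the sum vanishes. Inside a box $Q(x/h)$ is constant, so the derivatives of $F^i$ in $x$ and $u$ have norms at most $\lambda+O(1/R)$ and $O(1/R)$. Fix $R$, independently of $\bar v$, so that these norms are at most $L$ and $M$ and
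$$\sup|\phi_k^i|+2\omega\le\theta R/2.\tag{6}$$
For small $\bar v$, the plants $f^0,f^1$ of Lemma 2 are then admissible, and $\sigma$ acts as the identity along every lane. By (6), every successor of a state in $C_{z_k}$, $k<N$, lies within $\theta h/2$ of $hz_{k+1}$. The spatial cutoff equals $1$ there.

*Step 3: the reachable sets differ.* Take $\mathcal X_0=\{hz_0\}$. Under $f^0$, all inputs and noises give offsets with $s_{k+1}\le\alpha(\beta)\psi(s_k)$. Hence $s_N\le0$. Under $f^1$, the keys and $w\equiv\bar we_1$ give $s_{k+1}=\lambda s_k+b_k+2\omega$, so $s_N=s^\star$. Thus $V^{f^1}-V^{f^0}\ge\bar vs^\star$ in direction $e_1$.

*Step 4: few keys are found together.* The experiments in Lemma 2 do not depend on the lane or keys. In the preplanned case this holds by definition. In the adaptive case it holds because $F^0$ does not depend on them.

Let $F^\circ$ be the map obtained by setting every $\beta_z$ to zero, and consider its trajectories in these experiments. A *passage* is a maximal run of such a trajectory through consecutive lane boxes $C_{z_k},C_{z_{k+1}},\dots$. An input applied in $C_{z_k}$ is a *hit* if $\beta_{z_k}(u)>0$.

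Draw the lane and keys independently and uniformly. Each of the at most $T$ samples starts a passage with probability at most $\bar v^n/c_0$. Given the lane, hits at different stages of a passage are independent, and each has probability at most $h^m$. Therefore some passage has more than $\ell$ hits with probability at most
$$Tc_0^{-1}\bar v^n\,2^Nh^{m(\ell+1)}\to0.$$
For small $\bar v$ we can thus fix a lane and keys for which every passage has at most $\ell$ hits.

*Step 5: the data agree.* The maps $F^\circ,F^0,F^1$ agree outside the lane. Each sends $C_{z_k}$ into $C_{z_{k+1}}$ for $k<N$, and all send $C_{z_N}$ to the same point. Their trajectories therefore agree outside passages and at the first state of each passage.

Within a passage, $x^1-x^0=\bar vd_ke_1$ at stage $k$, where $d_k$ is initially zero. Since $\psi$ is nondecreasing and $\lambda$-Lipschitz,
$$0\le d_{k+1}\le\alpha(\beta)\lambda d_k+\beta b_k,\qquad\beta=\beta_{z_k}(u).$$
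This also holds at the first step, where the spatial cutoff is a common factor in $[0,1]$.

In the adaptive case, each hit increases $\lambda^{N-k}d_k$ by at most $2/\ell$, and no other input increases it. Hence $d_k\le2$.

In the preplanned case, every input that is not a hit resets $d_k$ to zero. A run of at most $\ell$ consecutive hits contains at most one stage $t_j$. The term $b_{t_j}$ is then multiplied by $\lambda$ at most $\min\{\ell,N-t_j\}-1=\ell_j-1$ times. Again $d_k\le2$.

Thus (4) holds, and Lemma 2 completes the proof. ∎

**Remark 2.** Since $\sum_{j<q}S_{N-t_j}\le S_NL/(L-1)$, the adaptive excess has order $\bar vN/\ell+\bar wS_N$. Adaptivity removes the exponential amplification of measurement noise, but not that of process noise.

### 3.3 Lower Bounds for Long Horizons

We now fix the sensor and let the horizon grow. Let $T_N(\Delta)$ be the least number of samples with which a sound adaptive method has excess at most $\Delta$. If $\bar v=\bar w=0$, Algorithm 1 with $q=N$ and $\tau=\Delta/(3N+2)$ gives
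$$\ln T_N(\Delta)\le(n+m)N\ln L+O(\ln N).$$
Measurement noise changes this growth rate.

**Theorem 3.** Let Assumptions 1 and 2 hold with $\bar w=0$. Fix $\bar v>0$, an integer $q\ge1$ and $\Delta$ such that
$$2q\bar v<\Delta<2(q+1)\bar v,\qquad2(q+4)\bar v<1-1/L.$$
Then, in every state dimension,
$$\lim_{N\to\infty}\frac{\ln T_N(\Delta)}{N^2}=\frac{m\ln L}{2q}.$$

*Proof.* For the upper bound, use Algorithm 2 with
$$\tau=\frac{\Delta-2q\bar v}{3q+2},\qquad t_j=N-\big\lfloor N\sqrt{1-j/q}\big\rfloor.$$
The sum of $N-k$ over each block is $N^2/(2q)+O(N)$. Moreover $\ln|\mathcal U_k|\le m(N-k)\ln L+O(\ln N)$ and $K\le|\mathcal G|=e^{O(N)}$. Theorem 1 gives the bound.

For the lower bound, we build a counter whose increments stay below the noise level until the last few steps. Fix $\gamma\in(0,1/6]$ and $\lambda\in(1,L)$ with $2(q+4)\bar v<1-1/\lambda$.

*Step 1: coordinates.* Choose $0<p_-<p_+<1$ with $p_+-p_-=2(q+4)\bar v$ and $p_+/\lambda<p_-$. For a *level* $s\in I=[-1,q+3]$, put
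$$X_k(s)=\lambda^{k-N}\big(p_-+2\bar v(s+1)\big),\qquad I_k=X_k(I),\qquad0\le k\le N.$$
The intervals $I_k$ are disjoint. Let $g:[-1,1]\to[-1,1]$ be smooth and $\lambda$-Lipschitz, with $g(t)=\lambda t$ on $[0,p_+/\lambda]$ and with $g$ equal to a constant in $(p_+,1)$ on $[p_-,1]$.

Below we choose smooth maps $\phi_k^i(s,u)$ that are nondecreasing in $s$ and equal to $s$ outside $I$. They map $I$ into itself. Define
$$f^i(x,u)=\begin{cases}X_{k+1}(\phi_k^i(s,u))\,e_1,&x^{(1)}=X_k(s),\ s\in I,\ k<N,\\ g(x^{(1)})\,e_1,&\text{otherwise.}\end{cases}$$
These plants are smooth because $g\circ X_k=X_{k+1}$ on $I$ for $k<N$. They are $L$-Lipschitz in $x$ whenever $\partial_s\phi_k^i\le L/\lambda$.

*Step 2: slow rounding.* Let $P$ be smooth, nondecreasing and equal to the identity outside $I$, with
$$P(s)=j\quad\text{for }|s-j|\le\tfrac12-\gamma,\quad j=0,\dots,q+2.$$
Its slope may be too large for one step, so we factor it. The map $P_t=(1-t)\,\mathrm{id}+tP$ is a diffeomorphism for $0\le t<1$. Hence $P$ is the composition of the $r$ maps
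$$P_{(\nu+1)/r}\circ P_{\nu/r}^{-1},\qquad\nu=0,\dots,r-1.\tag{7}$$
Their slopes have the form $1+(P'-1)/(rP'_{\nu/r})$. They lie in $[0,1+\sup P'/r]$, because $P'_t\ge1$ wherever $P'\ge1$. Fix $r$, independently of $N$, such that these slopes are at most $L/\lambda$ and $\lambda^r\ge q+4$.

*Step 3: the counter.* Split the stages $0,\dots,N-r-1$ into consecutive segments numbered $0,\dots,q$. Segment $j$ consists of a block $B_j$, followed by $r$ stages in which both plants apply the maps (7). In the last $r$ stages of the horizon, both apply the identity.

Take $|B_0|=\lfloor\sqrt N\rfloor$, and end segment $j$ just before $t_j$ for $1\le j<q$. The weights $W_j=\sum_{k\in B_j}(N-k)$ then satisfy $W_0\sim N^{3/2}$ and $W_j\sim N^2/(2q)$ for $j\ge1$.

Let $\zeta$ be smooth and $[0,1]$-valued, equal to $1$ on $[0,q+1]$ and zero outside $(-\frac14,q+\frac54)$. For $k\in B_j$, choose a key $u_k^\star\in\mathcal U$ and put
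$$\phi_k^i(s,u)=s+i\,b_k\,\zeta(s)\,\chi\big(\lambda^{N-k}(u-u_k^\star)\big),\qquad b_k=\Big(\frac12+\gamma\Big)\frac{N-k}{W_j}.$$
Here $\partial_s\phi_k^i=1+O(b_k)$, the input derivative of $f^i$ is $O(b_k)$, and $\max_kb_k\to0$. So for large $N$ these maps are nondecreasing and both plants are admissible.

Start at $X_0(\frac12-\gamma)e_1$. Under $f^0$, the level is rounded to $0$ and stays there. Under $f^1$ with the keys as inputs, the level after segment $j$ is $j+1$. For this initial state, therefore,
$$V^{f^1}-V^{f^0}\ge2(q+1)\bar v>\Delta.\tag{8}$$

*Step 4: choice of keys.* The plant $f^0$ does not depend on the keys, so neither do the experiments in Lemma 2. A passage is now a maximal run of the first coordinate of an $f^0$-trajectory through $I_k,I_{k+1},\dots$. A hit is an input for which the factor $\chi$ is positive.

With independent uniform keys, a hit at stage $k$ has probability at most $\lambda^{-m(N-k)}$. Put $\kappa=(1-2\gamma)/(1+2\gamma)$ and $W=\min_{j\ge1}W_j$. If the hits of one passage in a block $B_j$, $j\ge1$, satisfy $\sum b_k>\frac12-\gamma$, then they satisfy $\sum(N-k)>\kappa W$. By a union bound over passages and sets of stages, this happens with probability at most $T2^N\lambda^{-m\kappa W}$.

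Suppose that $T<2^{-N}\lambda^{m\kappa W}$. We can then fix keys such that, in every passage, each block $B_j$ with $j\ge1$ raises the level by at most $\frac12-\gamma$.

*Step 5: the data agree.* Both plants send $I_k$ into $I_{k+1}$ for $k<N$, send $I_N$ to one point, and agree elsewhere. Their trajectories thus agree outside passages and at the start of each passage. Within a passage, monotonicity and $\phi_k^1\ge\phi_k^0$ give $s^1\ge s^0$ for their levels.

For $k\le N-r$, the interval $I_k$ has length at most $2\bar v$, so (4) holds. For $k>N-r$, it suffices to show $s^1-s^0\le1$. There is nothing to prove if the levels never separate.

Otherwise they first separate in a block, from a common level $s\in(-\frac14,q+\frac54)$. Let $j$ be the largest integer with $j-\frac12+\gamma\le s$. Then $0\le j\le q+1$. At the end of that block, both levels lie in
$$\big[s,\,s+\tfrac12+\gamma\big]\subseteq\big[j-\tfrac12+\gamma,\ j+\tfrac32-\gamma\big],$$
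where the inclusion uses $\gamma\le1/6$. Rounding maps this interval into $[j,j+1]$. Every later block adds at most $\frac12-\gamma$, so every later rounding returns both levels to $[j,j+1]$. This proves (4).

By Lemma 2 and (8), the excess is greater than $\Delta$. Hence $T_N(\Delta)\ge2^{-N}\lambda^{m\kappa W}$, and
$$\liminf_{N\to\infty}\frac{\ln T_N(\Delta)}{N^2}\ge\frac{\kappa m\ln\lambda}{2q}.$$
Let $\gamma\to0$ and $\lambda\uparrow L$. ∎

### 3.4 Control Phase

A predictive controller also needs an enclosure for each candidate input sequence. A *predictor* $\hat x:\mathcal X\times\mathcal U^N\to\mathbb R^n$ has error at most $\varepsilon$ if it is within $\varepsilon$ of $x(N)$ for every initial state and input sequence. We construct one by using Algorithm 2 to find counterexamples to a candidate model. Learning from counterexamples follows Angluin [12], and their decomposition follows Rivest and Schapire [13].

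**Theorem 4.** Let Assumptions 1 and 2 hold with $\bar w=0$. Fix $N$ and let $\bar v\to0$.

(a) With $O(\bar v^{-3n-2m})$ adaptive samples, one can construct a predictor with error at most $4N\bar v$.

(b) Let $1\le\ell\le N$. With $o(\bar v^{-n-(\ell+1)m})$ samples, the worst-case error is at least $(1-o(1))\bar vN/\ell$. For preplanned experiments it is at least $(1-o(1))\bar vL^{N-\ell}$.

*Proof.* A predictor with worst-case error $\varepsilon$ gives the sound method $\hat V=\sup_{\mathcal X_0\times\mathcal U^N}c^\top\hat x+\varepsilon$, whose excess is at most $2\varepsilon$. Thus (b) follows from Theorem 2.

For (a), take $q=N$ and $\tau=\bar v/(4N+2)$. Perform the experiments of Algorithm 1. For each $(j,x,a)$, list the at most $K$ grid points within $\rho$ of the output. The list contains the *correct entry* $[f(x,a)]$. Choosing one entry $\mu_j(x,a)$ from each list defines a model $\hat x_{j+1}=\mu_j(\hat x_j,a_j)$.

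Run the search of Algorithm 2 on the plant and this model together. Index $J_j$ and $\pi_j$ by pairs $(x,\hat x)\in\mathcal G^2$, with $J_N(x,\hat x)=c^\top(x-\hat x)+\bar v$. Use the continuations $\pi_{j+1}(x',\mu_j(\hat x,a))$ and the score $c^\top(y-\hat x_N)$. The model state is computed exactly. The proof of (3) therefore applies, with $V_j(x,\hat x)$ the maximum of $c^\top(x(N)-\hat x_N)$ over grid inputs.

If $J_0(x,x)\le N(2\bar v+\tau)$ for all $x$ and $c$, stop and predict with the model. By (3), its error on grid states and inputs is at most
$$N(2\bar v+\tau)-\bar v+N(2\bar v+3\tau).$$
Rounding the initial state and inputs adds at most $2\tau$, for a total of $4N\bar v$.

Otherwise, take an experiment from some $(x,x)$ at stage $0$ whose score exceeds $N(2\bar v+\tau)$. Denote its inputs by $a_0,\dots,a_{N-1}$, its model trajectory by $\hat x_0,\dots,\hat x_N$, and its last output by $y_0$. For $0<j<N$, apply $a_j,\dots,a_{N-1}$ from $\hat x_j$ and record the last output $y_j$. Put $y_N=\hat x_N$.

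By telescoping, $\|y_j-y_{j+1}\|>2\bar v+\tau$ for some $j$. If $\hat x_{j+1}$ were the correct entry for $(j,\hat x_j,a_j)$, Lemma 1 would bound this distance by $2\bar v+\tau$. Delete that entry, choose a new model, and repeat.

Correct entries are never deleted, so there are at most $NK\Gamma$ rounds. Each uses $O(|\mathcal G|\Gamma)$ samples. Since $K=O(1)$, the total is $O(|\mathcal G|\Gamma^2)=O(\bar v^{-3n-2m})$. ∎

For $N\ge\ell=2+\lceil2n/m\rceil$, part (b) applies to the budget of part (a). This $\ell$ does not depend on $N$, so the gap between linear and exponential accumulation persists for prediction.

## 4. Numerical Example

Take $n=m=1$, $L=2$, $N=12$, $\bar w=0$ and $T=\lfloor\bar v^{-p}\rfloor$. Theorem 2 gives the following limits as $\bar v\to0$.

| $p$ | 2.5 | 3.5 | 4.5 | 5.5 | 7.5 | 13.5 |
|---|---|---|---|---|---|---|
| $\ell$ | 1 | 2 | 3 | 4 | 6 | 12 |
| $E_{\rm pre}/(2\bar v)$ | 4095 | 1365 | 585 | 273 | 65 | 1 |
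| $E_{\rm ad}/(2\bar v)$ | 12 | 6 | 4 | 3 | 2 | 1 |

At $p=2.5$, the samples can already cover $\mathcal X\times\mathcal U$ with radius $o(\bar v)$. Every sound preplanned method nevertheless has excess at least $(8190-o(1))\bar v$. For comparison, the repeated noise additions in [1] contribute $12285\,\bar v$ when the fitted slope is $2$. Adaptive experiments attain $(24+o(1))\bar v$ with the same budget.

## 5. Conclusion

For fully measured Lipschitz systems with $L>1$ and small noise, the geometric accumulation of measurement noise seen in [1] is unavoidable with $o(\bar v^{-n-2m})$ preplanned samples. Adaptive experiments with exact resets make the accumulation linear. Even these need $e^{\Theta(N^2)}$ samples to keep a fixed small tolerance under a fixed sensor error.

The adaptive small-noise constant remains undetermined, within the bounds of Theorem 2, when $\ell$ does not divide $N$ or process noise is present. The algorithms use grids and are meant to establish attainability rather than to be practical. What can be attained with inexact resets or in a single closed-loop experiment remains open.
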